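\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\T}{\mathcal{T}}
\newcommand{\tO}{\tilde{O}_P}

\title{Adaptive-TMLE for Augmented Randomized Trials without Conditions on the Selected Working Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the adaptive targeted maximum likelihood estimator (A-TMLE) of van der Laan, Qiu, Tarp and van der Laan, which combines a randomized trial with real-world data through working models selected by the highly adaptive lasso (HAL). Their main theorem assumes that the selected model approximates an oracle model fast enough, satisfies a Donsker condition, and stabilizes. We prove asymptotic linearity and validity of the Wald interval without these assumptions. The result covers HAL of every order $k\ge1$ in every fixed dimension. The penalty may be chosen in any data-dependent way from a grid between $n^{-1+\eta}$ and $n^{-3/4-\eta}$, a range that contains the rate-optimal order. Selection and refitting use the same observations, and coverage is uniform over smoothness classes. The key is an inequality, valid for every design matrix, showing that outcome noise forces the selected basis functions to nearly span any given function of bounded variation norm. This identifies the oracle model, and it yields super-efficiency when the structure of the bias is learned from the data. We also show that the exponent $3/4$ is sharp for the class of dictionaries considered.
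\end{abstract}

\section{Introduction}
Randomized controlled trials (RCTs) are often too small to settle questions about rare outcomes, while real-world data (RWD) on the same treatments are plentiful but may be biased. Van der Laan, Qiu, Tarp and van der Laan \cite{atmle} proposed to combine the two by writing the average treatment effect (ATE) as a pooled effect minus a bias term. For each part, their A-TMLE selects spline basis functions with HAL, refits them by least squares (``relaxed HAL''), and then proceeds as if the selected working model had been specified in advance.

Theorem 1 of \cite{atmle} justifies this procedure under four conditions: an oracle model approximation condition, a rate condition on the fit within the working model, a Donsker class condition, and an asymptotic normality condition. The last of these assumes a central limit theorem for the influence curve of the selected model, or convergence of that curve. All four are statements about the random output of the lasso, and they are hard to check. The approximation condition asks the selected functions to approximate the Riesz representer of the target, although the lasso is never shown that function. The Donsker condition concerns a least squares refit, whose variation norm is no longer controlled by the penalty.

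We prove the conclusion of that theorem from assumptions on the true distribution and on the nuisance estimators alone. Our contributions are as follows. First, we show that if the response has bounded Fisher information, then the squared distance from any function of bounded coefficient $L_1$-norm to the model selected at penalty $\lambda$ has expectation $O(\sqrt n\lambda)$ (Lemma \ref{lem:span}). No sparsity, eigenvalue or signal strength condition is involved. Second, we deduce that A-TMLE is asymptotically linear, with a consistent variance estimator and uniformly valid intervals (Theorem \ref{thm:main}). Its oracle model is the whole function space behind the dictionary, even if the truth uses a single basis function. Super-efficiency is obtained by choosing among dictionaries, for example among interaction structures, and the oracle model may then be infinite dimensional (Corollary \ref{cor:adapt}). Third, we show that the upper limit $n^{-3/4}$ on the penalty cannot be raised in this generality. Above it the refitted estimator can fail to be $\sqrt n$-consistent (Theorem \ref{thm:sharp}).

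The main theorem covers the first-order splines used in the simulations of \cite{atmle}. It does not cover zero-order splines, or cross-validation over an unrestricted range of penalties. For an outcome without a smooth density, Gaussian noise is added in the selection step.

\subsection{Related work}
A-TMLE is an instance of adaptive debiased machine learning \cite{adml}, whose general theory also rests on approximation and stability conditions for the learned model. The analyses of undersmoothed HAL \cite{under} and of higher-order relaxed HAL \cite{higher} place approximation conditions on the selected splines. Xu and van der Laan \cite{xu} quantify how well the selected space must approximate the targeting direction. Karim \cite{karim} finds in simulations that the gain of A-TMLE erodes as the trial grows, which is in line with our identification of the oracle model. For HAL \emph{without} refitting, plug-in efficiency is known and needs no knowledge of the selected functions \cite{qlc}. That route uses optimality of the fit against perturbations in the whole dictionary, which is lost on refitting. Double selection \cite{bch} obtains the missing approximation by running a second lasso. To our knowledge, it has not been shown before that the outcome lasso alone supplies it.

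Several of our tools are borrowed. The Jacobian of the lasso, and its use with Stein's identity \cite{stein} to compute the size of the selected model, come from \cite{zht,tt}; see also \cite{bz}. Our step is to apply the identity in the direction of the Riesz representer and bound it by the optimality conditions. The projection argument that permits small penalties for correlated designs follows \cite{dhl}. The union bound over refitted models follows \cite{bc}, the $R$-loss is from \cite{nw}, and adding noise before selection was studied, for another purpose, in \cite{tian}.

\subsection{Organization of the article}
Section \ref{sec:problem} defines the estimand, the estimator and the assumptions. Section \ref{sec:model} studies the selected working model. Section \ref{sec:theory} establishes asymptotic linearity and super-efficiency, and Section \ref{sec:sharp} treats sharpness. Section \ref{sec:discussion} discusses what remains open. Deferred proofs are in Appendices A and B.

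\section{The Estimation Problem}\label{sec:problem}
The data are $n$ independent copies of $O=(S,W,A,Y)\sim P_0$. Here $S\in\{0,1\}$ indicates the RCT, $A\in\{0,1\}$ is treatment, and $Y$ is the outcome. Each of the $d$ coordinates of $W$ ranges over $[0,1]$ or $\{0,1\}$. We write $\mu$ for the uniform law on any product of such sets. The external data contain both arms.

We write $\|\cdot\|$ for the $L^2(P_0)$ norm, $P_n$ for the empirical measure, and $\langle\cdot,\cdot\rangle_n$, $\|\cdot\|_n$ for the empirical inner product and norm. Positive constants $c,C$ do not depend on $n$, and $L_n$ denotes a quantity of the form $C(\log n)^C$. All three may change between occurrences. The notation $U=\tO(r)$ means $U/r=O_P(L_n)$. Finally, $[t]_M=\max(-M,\min(t,M))$.

\subsection{Statistical estimand}
Let $Q_0=E_0(Y\mid S,W,A)$, $g(a\mid W)=P_0(A=a\mid W)$ and $\Pi(W,A)=P_0(S=1\mid W,A)$. The target is
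\[
\Psi(P_0)=E_0\{Q_0(1,W,1)-Q_0(1,W,0)\}.
\]
Its estimation involves two regression problems. In problem $A$ we set $(X,B)=(W,A)$, and in problem $S$ we set $(X,B)=((W,A),S)$. In either problem let
\[
\pi=E_0(B\mid X),\quad w=\pi(1-\pi),\quad m=E_0(Y\mid X),\quad \tau=E_0(Y\mid X,B=1)-E_0(Y\mid X,B=0).
\]
Then $Y=m+(B-\pi)\tau+\varepsilon$ with $E_0(\varepsilon\mid X,B)=0$. Subscripts $A$ and $S$ are added when needed. Conditioning on $S$ gives the decomposition of \cite[Lemma 2]{atmle}:
\[
\Psi(P_0)=P_0\tau_A-P_0\Gamma(\Pi,\tau_S),\qquad \Gamma(\Pi,t)(W)=\sum_{a=0}^1(1-2a)\{1-\Pi(W,a)\}t(W,a).
\]
Both terms have the form $P_0(\ell\tau)$, with $\ell_A=1$ and $\ell_S=(1-2A)(1-\Pi)/g(A\mid W)$.

\subsection{Dictionaries and the oracle model}
For each problem, fix a closed subspace $\T\subset L^2(\mu)$ of functions of $X$ that contains the constants. A \emph{dictionary} is a nonrandom set $\phi_1,\ldots,\phi_p\in\T$, which may depend on $n$. Write $t_\beta=\sum_j\beta_j\phi_j$. We call the dictionary \emph{admissible} if:
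\begin{enumerate}[label=\textbf{D\arabic*}]
\item\label{D1} $p\le n^C$ and $\max_j\|\phi_j\|_\infty\le C$.
\item\label{D2} For each $1\le N\le n$ there is a linear space $\mathcal V_N$ of dimension at most $L_nN$, containing functions $\phi_{j,N}$ with $\|\phi_j-\phi_{j,N}\|_{L^2(\mu)}\le L_nN^{-3/2}$ and $\|\phi_j-\phi_{j,N}\|_\infty\le L_n$ for all $j$.
\item\label{D3} For all $t\in\T$ and $M>0$, the $L^1(\mu)$ distance from $[t]_M$ to $\T$ is at most $CM\mu(|t|>M)$.
\end{enumerate}

The main example is the \emph{HAL dictionary of order $k$ and structure $\mathcal J$}. Here $\mathcal J$ is a nonempty family of sets of coordinates, closed under taking subsets, and $\T$ consists of all square-integrable sums $\sum_{J\in\mathcal J}t_J(x_J)$. The univariate splines are $1,x,\ldots,x^k$ and $(x-u)_+^k$, or just $1,x$ for a binary coordinate. The knot $u$ runs over an equally spaced grid in $[0,1]$ with between $\sqrt n$ and $n$ points. The dictionary consists of their tensor products over each $J\in\mathcal J$. The \emph{full} structure, in which $\mathcal J$ contains every set, gives $\T=L^2(\mu)$.

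\begin{lemma}\label{lem:hal}
Every HAL dictionary of order $k\ge1$ is admissible. So is every dictionary satisfying \ref{D1} in a finite dimensional space $\T$ of bounded functions.
\end{lemma}
Appendix A contains the proof.

The oracle model will be $\mathcal M_0=\{P:\tau_{A,P}\in\T_A,\ \tau_{S,P}\in\T_S\}$. In each problem, define the Riesz representer $h\in\T$ by
\begin{equation}\label{eq:riesz}
P_0(wht)=P_0(\ell t)\quad\text{for all }t\in\T.
\end{equation}
With $\kappa_0=(2A-1)\tau_S/g(A\mid W)$, put
\begin{equation}\label{eq:D}
D_0=\tau_A-\Gamma(\Pi,\tau_S)-\Psi(P_0)+(A-\pi_A)h_A\varepsilon_A-(S-\Pi)(\kappa_0+h_S\varepsilon_S).
\end{equation}
This is the gradient of \cite[Lemmas 5 and 8]{atmle} with $\T_A,\T_S$ in place of the working models, that is, the function $D_{\mathcal M_0,P_0}$ of their Theorem 1.

\subsection{The estimator}\label{sec:estimator}
Let $\pi_n,m_n$ be nuisance estimators fitted on independent training data. They determine $g_n,\Pi_n,w_n,\ell_n$. Let $Y^\circ$ be either $Y$ or $Y+\gamma U$, where $\gamma>0$ is fixed and $U$ is an independent standard normal variable. Put
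\[
Z=B-\pi_n(X),\qquad y=Y-m_n(X),\qquad y^\circ=Y^\circ-m_n(X).
\]
Fix $0<\eta<1/8$, a constant $M$, and a nonrandom grid
\begin{equation}\label{eq:grid}
\Lambda_n\subset[n^{-1+\eta},\,n^{-3/4-\eta}]
\end{equation}
with at most $L_n$ points. A bounded number of prespecified basis functions may be left unpenalized, and $\|\beta\|_1$ sums over the others.
\begin{enumerate}
\item \emph{Selection.} In each problem choose $\lambda_n\in\Lambda_n$ by any rule, such as cross-validation. Let $\tau_n^L=t_{\beta_n}$, where $\beta_n$ minimizes $\frac12\|y^\circ-Zt_\beta\|_n^2+\lambda_n\|\beta\|_1$. A basis function is selected if it is unpenalized or has a nonzero coefficient. Keep a maximal set of selected functions that is linearly independent on the sample. Let $s$ be its size and $\T_w$ its span.
\item \emph{Refitting.} Let $\tau_n^R$ minimize $\|y-Zt\|_n$ over $t\in\T_w$, and put $\tau_n^\star=[\tau_n^R]_M$.
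\item \emph{Targeting.} Let $\kappa_n=(2A-1)\tau_{S,n}^\star/g_n(A\mid W)$ and $\operatorname{logit}\Pi_{n,e}=\operatorname{logit}\Pi_n+e\kappa_n$. Let $e_n$ maximize the Bernoulli likelihood of $S$ over $[-1,1]$. The estimator is
\[
\psi_n^\star=P_n\tau_{A,n}^\star-P_n\Gamma(\Pi_{n,e_n},\tau_{S,n}^\star).
\]
\item \emph{Variance.} Let $h_n$ minimize $P_n(w_nt^2-2\ell_nt)$ over $t\in\T_w$. Obtain $D_n$ from \eqref{eq:D} by substituting $\pi_n,\tau_n^\star,h_n,\kappa_n,\psi_n^\star$, and $y-Z\tau_n^\star$ for $\varepsilon$. Put $\sigma_n^2=P_nD_n^2$.
\end{enumerate}
This is Algorithm 1 of \cite{atmle} in penalized form, with these departures: the range \eqref{eq:grid}, the bounds $M$ and $|e|\le1$, the optional noise, and the use of inverse weighting for the averages in step 4. No data need be set aside for the nuisances. One can split the sample into a fixed number of equal folds, run the four steps on each fold with nuisances from the others, and average. The expansion below then applies fold by fold.

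For HAL of order $k$ the estimation rate is $n^{-(k+1)/(2k+3)}$ up to logarithms \cite{higher}, and the corresponding penalty is of order $n^{-(2k+2)/(2k+3)}$. For $k\ge1$ and small $\eta$ it lies in \eqref{eq:grid}, so no undersmoothing beyond this order is required.

\subsection{Statistical model}
We allow $P_0$ to depend on $n$, subject to the following assumptions in both problems.
\begin{enumerate}[label=\textbf{B\arabic*}]
\item\label{B1} (Positivity.) The $\mu$-density of $(S,W,A)$ lies between $c$ and $C$.
\item\label{B2} (Outcome.) We have $|Q_0|\le C$ and $M\ge\|\tau\|_\infty+1$. Given $(S,W,A)$, the residual $Y-Q_0$ has variance at least $c$, and $Y^\circ$ has an absolutely continuous density $f$. Both $Y-Q_0$ and the score $\chi=-(f'/f)(Y^\circ)$ are conditionally sub-Gaussian with variance proxy $C$.
\item\label{B3} (Smoothness.) We have $\tau\in\T$. Each of $\tau$ and $h$ is within $Cn^{-1/2}$, in supremum norm, of some $t_\beta$ with $\sum_j|\beta_j|\le C$.
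\item\label{B4} (Nuisance rates.) We have $c\le\pi_n\le1-c$ and $|m_n|\le C$. With $\rho_n=|\pi_n-\pi|+|m_n-m|$, we have $\|\rho_n\|=o_P(n^{-1/4})$ and $\|(\pi_n-\pi)\rho_n\|=O_P(n^{-3/8})$.
\end{enumerate}

If $Y^\circ=Y+\gamma U$, then $\chi=E(U\mid Y^\circ,S,W,A)/\gamma$, so the density condition holds by Jensen's inequality. Binary outcomes are covered in this way. For Gaussian errors no noise need be added.

For HAL, a function meets the approximation requirement of \ref{B3} if it is an integral of the tensor splines, with arbitrary knots, against a signed measure of bounded total variation. Indeed, one rounds the knots to the grid and uses that $(x-u)_+^k$ is Lipschitz in $u$. This is the usual bound on the sectional variation norm of order $k$. For the full structure $h=\ell/w$, so the requirement on $h$ is one of smoothness of $g$ and $\Pi$. For a fixed finite dictionary spanning $\T$, \ref{B3} only asks that $\tau\in\T$.

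The last rate in \ref{B4} holds if $\|\pi_n-\pi\|=O_P(n^{-3/8})$, which is slower than the rate of first-order HAL. It also holds if $\rho_n=o_P(n^{-1/4})$ in $L^4(P_0)$.

\section{The Selected Working Model: Approximation, Size and Refitting}\label{sec:model}
We begin with a statement about the lasso for an arbitrary fixed design. Here $\langle a,b\rangle_n=n^{-1}\sum_ia_ib_i$.

\begin{lemma}\label{lem:span}
Let $x_1,\ldots,x_p\in\mathbb R^n$ and $\lambda>0$ be fixed. Let $y_1,\ldots,y_n$ be independent and square-integrable, with absolutely continuous densities whose scores satisfy $E\chi_i^2\le I$. Let $\hat f=\sum_j\hat\beta_jx_j$, where $\hat\beta$ minimizes $\frac12\|y-\sum_j\beta_jx_j\|_n^2+\lambda\|\beta\|_1$. Let $H$ be the orthogonal projection onto the span of the selected columns. Then, for every fixed $a=\sum_j\alpha_jx_j$,
\begin{equation}\label{eq:span}
E\|a-Ha\|_n^2\le\sqrt{nI}\,\lambda\,\|\alpha\|_1\|a\|_n.
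\end{equation}
Moreover, $E\operatorname{rank}H=nE\langle\chi,\hat f-f\rangle_n$ for every fixed $f\in\mathbb R^n$.
\end{lemma}
\begin{proof}
Let $\mathcal K$ be the polyhedron of vectors $r$ with $|\langle x_j,r\rangle_n|\le\lambda$ for penalized $j$ and $\langle x_j,r\rangle_n=0$ for unpenalized $j$. By the optimality conditions, the residual $r(y)=y-\hat f$ is the projection of $y$ onto $\mathcal K$. In particular $r(y)$ and $\hat f$ are $1$-Lipschitz in $y$.

We recall why the Jacobian of $\hat f$ equals $H$ almost everywhere \cite{tt}. Outside a null set, $y$ lies in the open set $\operatorname{ri}F+\operatorname{ri}N_F$ for a face $F$ of $\mathcal K$ with normal cone $N_F$. On that set $\hat f$ is affine, and its Jacobian is the projection onto $\operatorname{span}N_F$. The constraint of each selected column is tight at $r(y)$, so the span $\mathcal E$ of these columns lies in $\operatorname{span}N_F$. If the inclusion is strict, then $y$ belongs to $F+\mathcal E$, a set of dimension less than $n$. There are only finitely many such sets.

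The function $G(y)=\langle a,r(y)\rangle_n$ is Lipschitz, and $|G|\le\lambda\|\alpha\|_1$ because $r(y)\in\mathcal K$. Its derivative in the direction $a$ is $\langle a,a-Ha\rangle_n=\|a-Ha\|_n^2$. Integrating by parts in each coordinate gives
\[
E\|a-Ha\|_n^2=\sum_ia_iE\,\partial_iG(y)=E\Big\{G(y)\sum_ia_i\chi_i\Big\}\le\lambda\|\alpha\|_1\Big(I\sum_ia_i^2\Big)^{1/2},
\]
since the scores are independent and centered. Likewise $E\operatorname{tr}H=\sum_iE\,\partial_i\hat f_i=\sum_iE\{\chi_i(\hat f_i-f_i)\}$.
\end{proof}

The mean of $y$ does not appear in \eqref{eq:span}. Thus, once $\lambda=o(n^{-1/2})$, the selected model approximates functions that have no relation to the true regression. Applying this to $h$ shows that the refit nearly solves the score equation of the oracle model.

\begin{lemma}\label{lem:score}
Suppose the dictionary is admissible and \ref{B1}--\ref{B4} hold. Put $\delta=\sqrt n\lambda_n$ and $K=\delta^{-2/3}+n^{1/4}$. Then
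\[
s=\tO(K),\qquad\|\tau_n^R-\tau\|_n^2=\tO(K/n),\qquad\min_{t\in\T_w}\|h-t\|_n^2=\tO(\delta),
\]
and
\begin{equation}\label{eq:score}
\sqrt n\,P_n\{Zh(y-Z\tau_n^R)\}=\tO(\sqrt{\delta K}).
\end{equation}
\end{lemma}

By \eqref{eq:grid},
\begin{equation}\label{eq:K}
\delta K\le n^{-1/12}+n^{-\eta},\qquad K\le n^{1/3-2\eta/3}+n^{1/4}.
\end{equation}
Hence \eqref{eq:score} is $o_P(1)$, and $s\le n^{1/3}$ with probability tending to one. This bound on the size of the model takes the place of a Donsker condition in the next lemma.

\begin{lemma}\label{lem:clip}
Under the same assumptions, let $u=\tau_n^\star-\tau$. Let $X'$ stand for $X$ or, in problem $S$, for $(W,0)$ or $(W,1)$. Let $f(O)$ be bounded by $C$ and determined by the training data. Then each of
\[
\|u\|^2,\qquad P_nu(X')^2,\qquad(P_n-P_0)\{f\,u(X')\},\qquad P_0\{(\ell-wh)u\}
\]
is $\tO(n^{-2/3})$. Moreover, $\|h_n-h\|_n=O_P(1/\log n)$.
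\end{lemma}

Finally, the targeting step is equivalent to an additive correction, even when $\tau_S$ is zero or tends to zero.

\begin{lemma}\label{lem:target}
Under the same assumptions,
\[
P_n\Gamma(\Pi_{n,e_n},\tau_{S,n}^\star)=P_n\{\Gamma(\Pi_n,\tau_{S,n}^\star)+\kappa_n(S-\Pi_n)\}+o_P(n^{-1/2}).
\]
\end{lemma}
Lemmas \ref{lem:score}--\ref{lem:target} are proved in Appendix A.

\section{Asymptotic Linearity and Super-Efficiency of A-TMLE}\label{sec:theory}
We now assemble the expansion of $\psi_n^\star$. Write $\simeq$ for equality up to $o_P(n^{-1/2})$. In either problem put $\zeta=m-m_n+(\pi_n-\pi)\tau$, so that $y=Z\tau+\varepsilon+\zeta$. Then
\begin{equation}\label{eq:xi}
Z(y-Z\tau)=\xi+b,\qquad\xi=Z\varepsilon+(B-\pi)\zeta,\qquad b=(\pi-\pi_n)\zeta.
\end{equation}
Given $X$ and the training data, $\xi$ is centered and sub-Gaussian. By \ref{B4}, $P_0|b|=o_P(n^{-1/2})$, $\|b\|=O_P(n^{-3/8})$ and $\|\xi-(B-\pi)\varepsilon\|=o_P(1)$.

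With $u=\tau_n^\star-\tau$, we claim that
\begin{equation}\label{eq:chain}
\begin{split}
P_0(\ell u)&\simeq P_0(whu)\simeq P_0(Z^2hu)\simeq P_n(Z^2hu)\\
&\simeq P_n\{Z^2h(\tau_n^R-\tau)\}\simeq P_n\{h(\xi+b)\}\simeq P_n\{(B-\pi)h\varepsilon\}.
\end{split}
\end{equation}
The first and third steps are Lemma \ref{lem:clip}. The second uses $E_0(Z^2\mid X)=w+(\pi_n-\pi)^2$. For the fourth, $M\ge\|\tau\|_\infty+1$ implies $|\tau_n^R-\tau_n^\star|\le(\tau_n^R-\tau)^2$, and Lemma \ref{lem:score} applies. The fifth follows from \eqref{eq:score} and \eqref{eq:xi}. The last follows from the Markov and Chebyshev inequalities given the training data.

For the pooled effect, Lemma \ref{lem:clip} and \eqref{eq:chain} give
\begin{equation}\label{eq:pooled}
P_n\tau_{A,n}^\star\simeq P_n\tau_A+P_0u_A\simeq P_n\{\tau_A+(A-\pi_A)h_A\varepsilon_A\}.
\end{equation}
For the bias, the leading term in Lemma \ref{lem:target} is linear in $\tau_{S,n}^\star=\tau_S+u_S$. Given the training data, its $\tau_S$-part is an average of independent terms with bias
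\[
\sum_a(2a-1)P_0\Big[\tau_S(W,a)\,(\Pi_n-\Pi)(W,a)\Big\{1-\frac{g(a\mid W)}{g_n(a\mid W)}\Big\}\Big]\simeq0.
\]
Its summand is within $o_P(1)$ of $\Gamma(\Pi,\tau_S)+\kappa_0(S-\Pi)$ in $L^2(P_0)$. In the $u_S$-part, Lemma \ref{lem:clip} lets us replace $P_n$ by $P_0$, which gives $P_0(\ell_Su_S)+O(\|\Pi_n-\Pi\|\,\|u_S\|)$. By \eqref{eq:chain},
\begin{equation}\label{eq:bias}
P_n\Gamma(\Pi_{n,e_n},\tau_{S,n}^\star)\simeq P_n\{\Gamma(\Pi,\tau_S)+(S-\Pi)(\kappa_0+h_S\varepsilon_S)\}.
\end{equation}
Subtracting \eqref{eq:bias} from \eqref{eq:pooled} yields $\psi_n^\star-\Psi(P_0)\simeq P_nD_0$.

It remains to studentize. The function $D_0$ is centered and has a bounded fourth moment. Its component orthogonal to functions of $(S,W,A)$ is $\{(A-\pi_A)h_A-(S-\Pi)h_S\}(Y-Q_0)$, and the two terms in braces are orthogonal. Taking $t=1$ in \eqref{eq:riesz} gives $P_0(w_Ah_A)=1$. Hence $P_0D_0^2\ge cP_0(w_Ah_A^2)\ge4c$, and Lyapunov's theorem applies. The largest residual in the sample is $O_P(\sqrt{\log n})$, so Lemma \ref{lem:clip} and \ref{B4} give $\|D_n-D_0\|_n=o_P(1)$. We have proved our main result.

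\begin{theorem}\label{thm:main}
Let both dictionaries be admissible, for example HAL dictionaries of any order $k\ge1$ and any structure. Assume \ref{B1}--\ref{B4}, and let the penalties be chosen from $\Lambda_n$ in any way.

\noindent{\bf Asymptotic linearity:} With $D_0$ as in \eqref{eq:D},
\[
\psi_n^\star-\Psi(P_0)=P_nD_0+o_P(n^{-1/2}).
\]
{\bf Asymptotic normality:} We have $\sigma_n^2/P_0D_0^2\to_p1$ and
\[
\sqrt n\,\{\psi_n^\star-\Psi(P_0)\}/\sigma_n\Rightarrow_dN(0,1).
\]
{\bf Uniformity:} These statements hold when $P_0$ varies with $n$. Consequently, the coverage of $\psi_n^\star\pm z_{1-\alpha/2}\sigma_n/\sqrt n$ tends to $1-\alpha$ uniformly over any class of distributions on which the constants and rates in \ref{B1}--\ref{B4} are uniform.
\end{theorem}

With full structures, substituting $h=\ell/w$ in \eqref{eq:D} gives
\[
D_\Psi=Q_0(1,W,1)-Q_0(1,W,0)-\Psi(P_0)+\frac{S(2A-1)}{g(A\mid W)\Pi(W,A)}(Y-Q_0),
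\]
the nonparametric efficient influence function. In that case A-TMLE is efficient but has no first-order gain, even if $\tau_S=0$. Gains come from a smaller space $\T$. For instance, suppose $\T_A$ is full and $\operatorname{Var}_0(Y\mid S,W,A)=\sigma^2$ is constant. Since $h_S$ is the $w_S$-weighted projection of $\ell_S/w_S$ onto $\T_S$,
\begin{equation}\label{eq:gain}
P_0D_0^2=P_0D_\Psi^2-\sigma^2P_0\{w_S(\ell_S/w_S-h_S)^2\}.
\end{equation}

\subsection{Learning the oracle model}
The space $\T$ can itself be learned. In each problem, take a finite ordered list of admissible dictionaries with spaces $\T^1,\T^2,\ldots$, such as constants, main terms, additive HAL, pairwise HAL and full HAL. For the $i$th dictionary compute
\[
F_i=\min_\beta\Big\{\|y-Zt_\beta\|_n^2+n^{-1/3}\sum_j|\beta_j|\Big\}.
\]
Run the estimator of Section \ref{sec:estimator} with the first dictionary for which $F_i\le\min_{i'}F_{i'}+n^{-1/4}$.

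\begin{corollary}\label{cor:adapt}
Fix $P_0$. In each problem, let $\T^{i_0}$ be the first listed space that contains $\tau$, and assume \ref{B1}--\ref{B4} for these dictionaries. Then the asymptotic linearity and normality in Theorem \ref{thm:main} hold, with $D_0$ computed in the spaces $\T^{i_0}$.
\end{corollary}
\begin{proof}
It suffices to show that $i_0$ is chosen with probability tending to one. Write $|\beta|=\sum_j|\beta_j|$ and $F^*=\|y-Z\tau\|_n^2$. By \eqref{eq:xi}, the objective minus $F^*$ is
\[
\|Z(t_\beta-\tau)\|_n^2-2\langle\xi+b,t_\beta-\tau\rangle_n+n^{-1/3}|\beta|.
\]
A union bound gives $|\langle\xi,t_\beta-\tau\rangle_n|\le(1+|\beta|)\tO(n^{-1/2})$ for all $\beta$. With probability tending to one, the display is therefore at least
\[
c\|t_\beta-\tau\|_n^2+\tfrac12n^{-1/3}|\beta|-o_P(n^{-1/3}),
\]
uniformly in $\beta$ and $i$. By \ref{B3}, $F_{i_0}-F^*=O_P(n^{-1/3})$, so $i_0$ meets the criterion.

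If some $i<i_0$ met it, its minimizer would have $|\beta|=O_P(n^{1/12})$ and $\|t_\beta-\tau\|_n=o_P(1)$. Hoeffding's inequality, applied to pairwise products of $\tau$ and the basis functions, gives $|(P_n-P_0)(t_\beta-\tau)^2|\le(1+|\beta|)^2\tO(n^{-1/2})$. Thus $\|t_\beta-\tau\|=o_P(1)$ on this event. Since $\tau$ is at positive distance from the closed space $\T^i$, the event has probability tending to zero.
\end{proof}

In the setting of \eqref{eq:gain}, this estimator is strictly super-efficient whenever $\ell_S/w_S\notin\T_S^{i_0}$. Unlike Theorem \ref{thm:main}, the corollary is a pointwise statement.

\section{Sharpness of the Range of Penalties}\label{sec:sharp}
Before refitting, the lasso solves the score equation for $h$ up to $O(\lambda)$ whenever $h$ is a combination of basis functions with bounded $L_1$-norm. One might therefore expect Theorem \ref{thm:main} to extend to all $\lambda=o(n^{-1/2})$. It does not.

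\begin{theorem}\label{thm:sharp}
Let $\lambda_n$ be nonrandom, with $n^{3/4}\lambda_n\to\infty$ and $n^{1/2}\lambda_n\to0$. There are admissible dictionaries and distributions $P_{0,n}$ satisfying \ref{B1}--\ref{B4}, with Gaussian errors, $Y^\circ=Y$ and known nuisances, such that the estimator with penalty $\lambda_n$ satisfies
\[
\liminf_{n\to\infty}P_{0,n}^n\big(\sqrt n\,|\psi_n^\star-\Psi(P_{0,n})|\ge n^{3/4}\lambda_n\big)>0.
\]
\end{theorem}
The proof is in Appendix B. The dictionary used there is not a spline dictionary. The theorem shows that a larger range for HAL would have to rest on properties beyond \ref{D1}--\ref{D3}.

\section{Discussion}\label{sec:discussion}
We have shown that A-TMLE with higher-order relaxed HAL needs no assumptions on its selected working model, provided the penalty lies in \eqref{eq:grid}. The model is rich enough to approximate the Riesz representer and small enough to be refitted on the same data, and both facts come from one integration by parts. In this range of penalties, first-order gains are determined by the space in which the dictionary lies. The number of basis functions needed to represent the bias plays no role in them.

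The result is less general than Theorem 1 of \cite{atmle} in that it concerns lasso selection and not an arbitrary selector. Lemma \ref{lem:span} also applies to zero-order HAL, but there the exponent in \ref{D2} is $1/2$, and our bound on \eqref{eq:score} does not vanish. That case remains open, as do unrestricted cross-validation, knots placed at the observations, and discrete outcomes without added noise. Finally, $D_0$ is the gradient of a least squares projection parameter. We do not claim that it attains the efficiency bound of $\mathcal M_0$ in general.

\section*{Appendix A: Proofs of Lemmas}

\begin{proof}[Proof of Lemma \ref{lem:hal}]
For HAL, \ref{D1} is immediate. For \ref{D2} we use the classical sparse grid construction. Let $\mathsf P_l$ be the $L^2[0,1]$ projection onto piecewise polynomials of degree $k$ on $2^l$ equal cells. These operators are uniformly bounded in supremum norm. A univariate spline $\phi$ is a polynomial on all cells but at most one, where it is bounded by $2^{-lk}$. Hence $\|\phi-\mathsf P_l\phi\|_{L^2}\le2^{-3l/2}$. Put $\Delta_0=\mathsf P_0$ and $\Delta_l=\mathsf P_l-\mathsf P_{l-1}$. For a binary coordinate, let $\Delta_0$ be the identity and the other $\Delta_l$ zero.

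Let $\mathcal V_N$ be the range of $\sum\bigotimes_i\Delta_{l_i}$, summed over $\sum_il_i\le\lceil\log_2N\rceil$, and let $\phi_{j,N}$ be the image of $\phi_j$. The sum has at most $L_n$ terms. Each has rank $O(N)$ and is bounded in supremum norm. The omitted terms have total $L^2$ norm at most $C\sum_{r>\log_2N}(r+1)^d2^{-3r/2}\le L_nN^{-3/2}$. This proves \ref{D2}.

For \ref{D3}, fix a point $z$ and put $(R_Jf)(x)=f(x_J,z_{-J})$. Since $R_JR_{J'}=R_{J\cap J'}$, the operator $\nabla_z=\prod_{J\in\mathcal J}(\mathrm{Id}-R_J)$ annihilates every sum $\sum_Jt_J(x_J)$, and $f-\nabla_zf\in\T$ for bounded $f$. Now $\nabla_z[t]_M(x)$ is a signed sum of boundedly many values of $[t]_M$, taken at $x$ and at the points $(x_J,z_{-J})$. It is at most $CM$ in absolute value, and it vanishes unless $|t|>M$ at one of these points. If $x$ and $z$ are independent with law $\mu$, each of the points has law $\mu$. So some $z$ gives $\|\nabla_z[t]_M\|_{L^1(\mu)}\le CM\mu(|t|>M)$.

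For finite dimensional $\T$, take $\mathcal V_N=\T$. By equivalence of the $L^1(\mu)$ and $L^\infty(\mu)$ norms, there is $c>0$ with $\mu(|t|>c\|t\|_\infty)\ge c$ for all nonzero $t\in\T$. If $c\|t\|_\infty\ge M$, approximate $[t]_M$ by $0$. Otherwise approximate it by $t$. In both cases \ref{D3} follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:score}]
Let $\mathcal X$ denote the training data together with $X_1,\ldots,X_n$. Take $\xi,b$ from \eqref{eq:xi} and put $\xi^\circ=\xi+Z(Y^\circ-Y)$. Given $\mathcal X$, each of the vectors $\xi$, $\xi^\circ$ and $Z\chi$ has independent centered sub-Gaussian coordinates. For such a vector $\omega$ and a fixed subspace $\mathcal E\subset\mathbb R^n$, a union bound over a $1/2$-net of the unit sphere of $\mathcal E$ gives
\begin{equation}\label{eq:subg}
n\|\operatorname{proj}_{\mathcal E}\omega\|_n^2\le C(\dim\mathcal E+x)\quad\text{with conditional probability at least }1-e^{-x}.
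\end{equation}
By Markov's inequality, \ref{D2} and Bernstein's inequality, with probability tending to one,
\[
n\|b\|_n^2\le n^{1/4}\log n,\qquad\|\phi_j-\phi_{j,N}\|_n\le L_n^*(N^{-3/2}+n^{-1/2})\quad\text{for all }j\text{ and }N\le n,
\]
where $L_n^*$ is a fixed power of $\log n$. Fix such an $\mathcal X$. In Steps 1 and 2, also fix $\lambda\in\Lambda_n$, with its $\delta$ and $K$. Recall that $c\le|Z|\le1$.

\emph{Step 1: the lasso fit.} Take $N=\lceil(L_n^*\log n/\delta)^{2/3}\rceil$. Let $\mathcal E$ be spanned by $\mathcal V_N$ and the unpenalized functions, evaluated on the sample. Apply \eqref{eq:subg} to $\mathcal E$ and to each vector $\phi_j-\operatorname{proj}_{\mathcal E}\phi_j$, with $x=C\log n$. The inner product of $\omega$ with any of these vectors is then at most
\[
C\sqrt{\log n/n}\;L_n^*(N^{-3/2}+n^{-1/2})\le\lambda/2
\]
for large $n$, because $\lambda\ge n^{-1+\eta}$. Hence, on an event $\Omega$ of conditional probability at least $1-n^{-4}$,
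\begin{equation}\label{eq:interp}
|\langle\omega,t_\beta\rangle_n|\le L_n\sqrt{K/n}\,\|t_\beta\|_n+\tfrac\lambda2\|\beta\|_1\qquad\text{for all }\beta\text{ and }\omega\in\{\xi^\circ,Z\chi\}.
\end{equation}
Let $t_{\beta^*}$ be the approximation of $\tau$ in \ref{B3}, and put $v=\tau_n^L-t_{\beta^*}$. The optimality conditions give $\langle Zv,y^\circ-Z\tau_n^L\rangle_n\ge\lambda(\|\beta_n\|_1-\|\beta^*\|_1)$. With \eqref{eq:xi}, this implies
\[
\|Zv\|_n^2+\lambda\|\beta_n-\beta^*\|_1\le C\lambda+\langle\xi^\circ,v\rangle_n+(\|b\|_n+Cn^{-1/2})\|v\|_n.
\]
Since $n\lambda\le n^{1/4}\le K$, it follows from \eqref{eq:interp} that on $\Omega$
\begin{equation}\label{eq:lasso}
\|v\|_n^2+\lambda\|\beta_n-\beta^*\|_1\le L_nK/n.
\end{equation}

\emph{Step 2: the selected model.} Apply Lemma \ref{lem:span} to $y^\circ$ with columns $Z\phi_j$, conditionally on the training data and all $(S_i,W_i,A_i)$. Then average given $\mathcal X$. We obtain $E(s\mid\mathcal X)=nE(\langle Z\chi,v\rangle_n\mid\mathcal X)$. On $\Omega$ the inner product is at most $L_nK/n$, by \eqref{eq:interp} and \eqref{eq:lasso}. In all cases it is at most $\|\chi\|_n(\|y^\circ\|_n+C)$, since $\|Z\tau_n^L\|_n\le\|y^\circ\|_n$. By the Cauchy--Schwarz inequality, $\Omega^c$ contributes $O(n^{-1})$ to $E(s\mid\mathcal X)$. Therefore $E(s\mid\mathcal X)\le L_nK$.

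Let $h_w$ minimize $\|Z(h-t)\|_n$ over $t\in\T_w$. Apply \eqref{eq:span} to $Z$ times the approximation of $h$ in \ref{B3}. This gives $E(\|h-h_w\|_n^2\mid\mathcal X)\le C(\delta+n^{-1})\le C\delta$.

The grid has at most $L_n$ points. By Markov's inequality and a union bound,
\[
s=\tO(K),\qquad\|h-h_w\|_n^2=\tO(\delta),\qquad\|\tau_n^L-\tau\|_n^2=\tO(K/n)
\]
hold simultaneously over the grid, and hence at $\lambda_n$.

\emph{Step 3: the refit.} For every $r\ge0$, apply \eqref{eq:subg} with $x=C(r+1)\log n$ to each of the at most $p^r$ spaces spanned by $h$ and $r$ basis functions. With probability tending to one, $|\langle\xi,t\rangle_n|\le C\sqrt{(s+1)\log n/n}\,\|t\|_n$ for all $t\in\T_w+\operatorname{span}(h)$. By \eqref{eq:xi}, uniformly over these $t$,
\begin{equation}\label{eq:refit}
|\langle Zt,y-Z\tau_n^L\rangle_n|=|\langle t,\xi+b+Z^2(\tau-\tau_n^L)\rangle_n|\le\|t\|_n\,\tO(\sqrt{K/n}).
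\end{equation}
On the sample, $\tau_n^L$ agrees with an element of $\T_w$. For $t=\tau_n^R-\tau_n^L$, the normal equations make the left side of \eqref{eq:refit} equal to $\|Zt\|_n^2$. This proves the rate for $\tau_n^R$.

Both $y-Z\tau_n^R$ and $Z(h-h_w)$ are empirically orthogonal to $Z\T_w$. Hence
\[
\langle Zh,y-Z\tau_n^R\rangle_n=\langle Z(h-h_w),y-Z\tau_n^L\rangle_n,
\]
and \eqref{eq:refit} with $t=h-h_w$ proves \eqref{eq:score}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:clip}]
We use two standard facts. First, the functions $[t]_1$, with $t$ in a linear space of dimension $r$, have $L^2(Q)$ covering numbers at most $(C/\epsilon)^{C(r+1)}$ for every probability measure $Q$ and $0<\epsilon<1$ \cite[Section 2.6]{vw}. Second, suppose a class of functions is bounded by $C$ and has such covering numbers at most $(n/\epsilon)^\nu$, where $\nu\ge1$. Then, for $\sigma\ge n^{-1/2}$, \cite[Corollary 5.1]{cck} gives
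\[
E\sup_{\|F\|\le\sigma}|(P_n-P_0)F|\le C\big\{\sigma\sqrt{\nu\log n/n}+\nu\log n/n\big\}.
\]

Let $t$ range over linear combinations of at most $n^{1/3}$ basis functions. By \eqref{eq:K}, this set contains $\T_w$ with probability tending to one. Put $q=\ell-wh$, which is bounded. Given the training data, consider the four classes
\[
f\cdot([t]_M-\tau)(X'),\qquad([t]_M-\tau)(X')^2,\qquad q[t]_1,\qquad[t]_1^2.
\]
By \ref{D1} and the first fact, each satisfies the covering bound with $\nu=Cn^{1/3}$. Apply the second fact to the $O(\log n)$ dyadic values of $\sigma$ between $n^{-1/3}$ and $C$. Markov's inequality then shows that, uniformly over these classes,
\begin{equation}\label{eq:ep}
|(P_n-P_0)F|\le\tO(1)\,(n^{-1/3}\|F\|+n^{-2/3}).
\end{equation}
Since $\|u\|_n\le\|\tau_n^R-\tau\|_n=\tO(n^{-1/3})$ and $\|u^2\|\le C\|u\|$, taking $F=u^2$ gives $\|u\|^2=\tO(n^{-2/3})$. By \ref{B1}, $\|u(X')\|\le C\|u\|$. The second and third claims now follow from \eqref{eq:ep}.

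By \eqref{eq:riesz}, $q$ is $P_0$-orthogonal to $\T$. Thus \ref{D3} and \ref{B1} imply
\begin{equation}\label{eq:q}
|P_0(q[t]_{M'})|\le CM'P_0(|t|>M')\qquad(t\in\T,\ M'>0).
\end{equation}
Take $t=\tau_n^R$ and $M'=M$. As $|u|\ge1$ wherever $|\tau_n^R|>M$, we obtain $|P_0(qu)|\le C\|u\|^2$, the fourth claim.

For the last claim, let $M'=\log n$ and let $t\in\T_w$ have $\|t\|_n\le1$. Then $P_n|t-[t]_{M'}|\le1/M'$. Applying \eqref{eq:ep} to $t/M'$ gives
\[
(P_n-P_0)(q[t]_{M'})=\tO(n^{-1/3}),\qquad P_0(|t|>M')\le P_0[t/M']_1^2\le M'^{-2}+\tO(n^{-1/3}).
\]
With \eqref{eq:q}, this yields $|P_n(qt)|\le O_P(1/\log n)\|t\|_n$ uniformly over $t\in\T_w$. For $t=h_n-h_w$, the equations defining $h_n$ give $P_n(w_nt^2)=P_n\{(\ell_n-w_nh_w)t\}$. By \ref{B4} and the proof of Lemma \ref{lem:score}, $\|\ell_n-w_nh_w-q\|_n=o_P(n^{-1/8})$. Hence $\|h_n-h_w\|_n=O_P(1/\log n)$, and the same bound holds for $\|h_n-h\|_n$.
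\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:target}]
Let $V(e)=P_n\{\kappa_n(S-\Pi_{n,e})\}$ be the score, which is nonincreasing in $e$, and put $G(e)=P_n\Gamma(\Pi_{n,e},\tau_{S,n}^\star)+V(e)$. We must show that $G(e_n)-V(e_n)\simeq G(0)$.

Put $\nu=\|\tau_S\|+n^{-3/10}$ and $\kappa^\dagger=(2A-1)\tau_S/g_n(A\mid W)$. By Lemma \ref{lem:clip}, $\|\kappa_n-\kappa^\dagger\|_n=\tO(n^{-1/3})$ and $\|\kappa_n\|_n=O_P(\nu)$. Both bounds also hold with $A$ set to $0$ or $1$. Write $\kappa_n=\kappa^\dagger+(\kappa_n-\kappa^\dagger)$, and use Chebyshev's inequality on the first part and Lemma \ref{lem:clip} on the second. This gives $V(0)=\nu\,o_P(n^{-1/4})$.

Differentiation gives
\[
G'(e)=\sum_aP_n\big[\{g_n(a\mid W)-I(A=a)\}\,\{\kappa_n^2\Pi_{n,e}(1-\Pi_{n,e})\}(W,a)\big].
\]
Replacing $\Pi_{n,e}$ by $\Pi_n$ costs $|e|\,O_P(\nu^2)$. Replacing $\kappa_n$ by $\kappa^\dagger$ then costs $\nu\,\tO(n^{-1/3})$. What remains is an average of conditionally independent terms, with mean $O(\nu\|g_n-g\|)$ and standard deviation $O(\nu n^{-1/2})$. Therefore
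\[
|G(e_n)-G(0)|\le O_P(e_n^2\nu^2)+|e_n|\nu\,o_P(n^{-1/4}).
\]
It suffices to prove that $|e_n|\nu=o_P(n^{-1/4})$ and $V(e_n)\simeq0$.

Passing to subsequences, we may assume that $n^{1/4}\nu$ either tends to zero or is bounded away from zero. In the first case both claims follow from $|e_n|\le1$ and $|V(e_n)|\le|V(0)|$. In the second case, Chebyshev's inequality for $P_n(\kappa^\dagger)^2$ shows that $P_n\kappa_n^2\ge c\nu^2$ with probability tending to one. Then $-V'\ge c\nu^2$ on $[-1,1]$, and $|V(0)|/(c\nu^2)=o_P(n^{-1/4}/\nu)=o_P(1)$. So, with probability tending to one, $e_n$ is an interior root of $V$ and $|e_n|\le|V(0)|/(c\nu^2)$. Both claims follow.
\end{proof}

\section*{Appendix B: Proof of Theorem \ref{thm:sharp}}
{\bf Distribution.} Put
\[
\delta=4\sqrt n\lambda_n,\qquad R=(\delta\sqrt n)^{1/2},\qquad\omega=3\sqrt\delta,\qquad\theta=(0,R,\sqrt n)^\top.
\]
Then $\delta\to0$, $R\to\infty$ and $R=o(n^{1/4})$. Let $S,A,W_1,W_2$ be independent fair Bernoulli variables, and put $\varphi=(1,2W_1-1,2W_2-1)^\top$. Let $\tau_A=\theta^\top\varphi/\sqrt n$ and $Y=(A-\frac12)\tau_A+\frac12U$, with $U$ an independent standard normal variable. Then $\Psi(P_{0,n})=0$, $m_A=0$ and $\tau_S=0$. Take $M=3$. In problem $S$ use the dictionary $\{1\}$, so that the estimated bias is $O_P(n^{-1/2})$. It remains to study $P_n\tau_{A,n}^\star$.

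{\bf Dictionary.} Define the zigzag
\[
v_i=\Big((-1)^i\delta,\ R+i\omega,\ \delta-\frac{(i\omega)^2}{2\sqrt n}\Big)^\top,\qquad0\le i\le\lceil1/\omega\rceil.
\]
Let $\mathcal K$ be the convex hull of the points $\pm v_i$ and of $\pm\delta/2$ times the three coordinate vectors. Write $\mathcal K=\{r:|x_j^\top r|\le\delta\text{ for all }j\}$, with one $x_j$ for each pair of facets. Take $\phi_j=x_j^\top\varphi$, all penalized, and let $\T$ be spanned by the coordinates of $\varphi$.

A polytope in $\mathbb R^3$ has at most twice as many facets as vertices, and the coordinates of each $x_j$ are at most $2$ in absolute value. So the dictionary is admissible by Lemma \ref{lem:hal}. By linear programming duality, the least coefficient norm of $f^\top\varphi$ is $\max_{r\in\mathcal K}f^\top r/\delta$. This equals $4$ for $h_A=4$, and $2+o(1)$ for $\tau_A$. Hence \ref{B3} holds, and \ref{B1}, \ref{B2} and \ref{B4} are immediate.

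{\bf The lasso.} Let $\Sigma=P_n\varphi\varphi^\top$. With probability tending to one, $\Sigma^{-1}$ is within $n^{-1/4}$ of the identity in operator norm. We condition on such covariates. Since $Z=\pm\frac12$, the vector $z=\sqrt n\,\Sigma^{-1}P_n(\varphi Y/Z)$ has law $N(\theta,\Sigma^{-1})$. Writing $\sqrt n\,t=f^\top\varphi$, the lasso minimizes
\[
\tfrac12(f-z)^\top\Sigma(f-z)+\max_{r\in\mathcal K}f^\top r.
\]
Its unique solution is $f$ exactly when $z=f+\Sigma^{-1}r$ for some $r$ that maximizes $f^\top r$ over $\mathcal K$.

{\bf An event of non-vanishing probability.} Fix $0\le j<\lceil1/\omega\rceil$ and let $u=v_{j+1}-v_j$. Then $|u_1|=2\delta$, $u_2=\omega$ and $u_3=O(\omega/\sqrt n)$. Consider the vectors $f\perp u$ with $|f_1|\le1$ and $|f_3-\sqrt n|\le1$. They satisfy $|f_2|\le2$ for large $n$.

The second differences of $i\mapsto f^\top v_i$ are at most $4\delta-\omega^2f_3/\sqrt n<0$. The values at $j$ and $j+1$ are equal, so they are the maximum. Every $f^\top v_i$ equals $R^2+O(R)$, while the other generators of $\mathcal K$ give at most $R^2/2+o(1)$. Thus every $r$ in the open segment $(v_j,v_{j+1})$ maximizes $f^\top r$ over $\mathcal K$.

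The points $z=f+\Sigma^{-1}r$ obtained in this way form a cylinder. Its base has area at least $4$, and its height is $u^\top\Sigma^{-1}u/|u|\ge\omega/2$. The cylinders for different $j$ are disjoint, because $z$ determines $r$. They have total volume at least $2$ and lie within a bounded distance of $\theta$. So $z$ falls in one of them with probability bounded away from zero.

{\bf The refit.} On this event, the constraint of each selected vector is tight at an interior point of $[v_j,v_{j+1}]\subset\mathcal K$. Each selected vector is therefore orthogonal to $u$. Almost surely $f$ is not parallel to a single dictionary vector, so the selected vectors span $u^\perp$. The refit is then
\[
f^R=z-\Sigma^{-1}u\,\frac{u^\top z}{u^\top\Sigma^{-1}u}.
\]
Here $u^\top z=u^\top\Sigma^{-1}r=\omega R(1+o(1))$ and $u^\top\Sigma^{-1}u=\omega^2(1+o(1))$. In particular $f^R=\theta+O(R)$, so the clipping at $M$ is inactive. Finally,
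\[
\sqrt n\,P_n\tau_{A,n}^\star=(\Sigma f^R)_1=\sqrt n\,P_n(Y/Z)-u_1\frac{u^\top z}{u^\top\Sigma^{-1}u}.
\]
The first term is $O_P(1)$. The second has absolute value
\[
\frac{2\delta R}{\omega}(1+o(1))=\frac83\,n^{3/4}\lambda_n(1+o(1)),
\]
which tends to infinity. This proves the theorem.\qed

\end{document}
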